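# LÉVY BANDITS WITH SWITCHING COSTS

Claude

*Autonomous unpublished manuscript*

We solve the discounted two-armed bandit problem with a fixed switching cost, when the reward rates are Lévy processes whose downward jumps have monotone densities. The lower envelopes of the two Gittins indices supply the Wiener–Hopf factors of a third Lévy process, whose exit from an interval determines the optimal strategy and its value. For stable-like arms, a small cost $c$ causes a loss of order $c$, $c\log(1/c)$ or $c^{2/(1+\theta)}$, according as a ladder exponent $\theta$ is below, at or above 1. The constants are explicit for two arms, and the orders hold for any number of arms.

*Key words and phrases.* Multi-armed bandits, switching costs, lower envelopes, Wiener–Hopf factorization, hysteresis.

**1. Introduction.** In a multi-armed bandit, one resource is divided over time among independent projects, the arms, each of which evolves and pays only while it is pulled. When arms can be changed for free, it is optimal to pull an arm of largest Gittins index. Kaspi and Mandelbaum [13] proved this in continuous time by replacing each reward process with the lower envelope of its index, which gives a deteriorating bandit of the same value (see also [9, 2]). Following the largest index may, however, require infinitely many switches in bounded time. We ask what these switches are worth, and whether the lower envelopes still govern the problem when each switch must be paid for.

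We answer both questions for rewards that are Lévy processes. The replacement of [13] breaks down, even in the order of magnitude of the loss. Nevertheless, for two arms and under a condition on their downward jumps, the laws of the envelopes determine the exact solution. They combine into a single Lévy process $\xi$. It is optimal to switch when the difference of the indices crosses a band, whose width $L$ solves

$$E(L-R)^+=2\beta c .$$

Here $\beta$ is the discount rate, $c$ is the cost of a switch and $R$ is the range of $\xi$ up to an exponential time. The small-cost asymptotics of this solution have a phase transition, which persists for any number of arms.

With switching costs, no index rule is optimal in general [3], although modified indices have been studied and computed [1, 15]. Optimal hysteresis is known for a class of deterministic two-armed bandits [8]. For diffusion models, it is classical that a small fixed cost produces a band of width of order $c^{1/3}$ [7]; this corresponds to our boundary case $\theta=2$. Lévy bandits without costs are solved in [12], and with Poissonian decision times in [16]. Minimax regret with switching costs [6] is a different problem. We know of no earlier exact solution for a general class of arms with two-sided jumps, nor of the exponents below.

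Several tools are borrowed. The construction of a Lévy process from two prescribed factors is Vigon's [19], and factors of two different random walks were combined by Kemperman [14]. Expected suprema are a standard device in optimal stopping [5]. The critical value $\theta=1$ is also the one for the intersection of two stable regenerative sets [10].

Section 2 contains the model and the results. The process $\xi$ is studied in Section 3. Optimality is proved in Section 4 and the asymptotics in Section 5. Section 6 gives two examples that mark the limits of the results.

## 2. Problem formulation and solution.

2.1. *Primitives.* Let $X^1,\dots,X^d$ be independent Lévy processes with $X^k(0)=0$ and $E|X^k(1)|<\infty$, and let $\mathscr F^k$ be their completed natural filtrations. After being pulled for $t$ units of time, arm $k$ pays at rate $Z^k(t)=z_k+X^k(t)$. Rewards are discounted at rate $\beta>0$.

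Let $e_1,\dots,e_d$ be exponential variables of rate $\beta$, independent of each other and of the arms. The variables

$$S^k=\sup_{t\le e_k}X^k(t),\qquad I^k=-\inf_{t\le e_k}X^k(t)$$

are integrable. The Wiener–Hopf factorization ([4], Chapter VI) states that

$$Ee^{iuX^k(e_k)}=Ee^{iuS^k}\,Ee^{-iuI^k}, \tag{1}$$

and that $I^k$ is distributed as a subordinator at an independent exponential time of rate 1. Thus

$$\phi_k(\lambda):=\frac1{Ee^{-\lambda I^k}}=1+\rho_k\lambda+\int_0^\infty(1-e^{-\lambda y})\,\Pi_k(dy) \tag{2}$$

for a drift $\rho_k\ge0$ and a Lévy measure $\Pi_k$.

The Gittins index of arm $k$ and its lower envelope are

$$\Gamma^k(t)=Z^k(t)+ES^k,\qquad \underline\Gamma^k(t)=\inf_{s\le t}\Gamma^k(s).$$

(By homogeneity $\Gamma^k-Z^k$ is constant, and identity (31) of [13] together with (1) identifies the constant; see also [12].) Put

$$\gamma_k=\Gamma^k(0),\qquad Y^k=\underline\Gamma^k(e_k)=\gamma_k-I^k,\qquad D=Y^1-Y^2 .$$

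2.2. *Strategies.* As in [13], a strategy is a nondecreasing process $T=(T^1,\dots,T^d)$ with $T(0)=0$, $\sum_kT^k(t)=t$ and

$$\{T(t)\le s\}\in\mathscr F^1(s_1)\vee\dots\vee\mathscr F^d(s_d),\qquad s\in[0,\infty)^d. \tag{3}$$

Without costs, its value and the optimal value are

$$v(T)=E\int_0^\infty e^{-\beta t}\sum_kZ^k[T^k(t)]\,dT^k(t),\qquad V=\sup_Tv(T).$$

Let $K$ be the first arm $k$ for which $T^k$ reaches $e_k$. Given the arms, this happens at arm $k$ during $dt$ with probability $\beta e^{-\beta t}dT^k(t)$. Hence the value of $T$ in the deteriorating bandit is

$$E\int_0^\infty e^{-\beta t}\sum_k\underline\Gamma^k[T^k(t)]\,dT^k(t)=\beta^{-1}EY^K. \tag{4}$$

Under an index strategy $Y^K=\max_kY^k$. The value formula in Theorem 1 of [13], which goes back to [20], therefore reads

$$\beta V=E\max_kY^k. \tag{5}$$

A strategy is *simple* if it pulls one arm at a time and switches finitely often in bounded time. Unless stated otherwise, arm 1 is engaged initially, so that starting with another arm counts as a switch at time 0. Let $t_1,t_2,\dots$ be the successive switching times, with $t_n=\infty$ if there is no $n$th switch. For $c>0$, the problem is to attain

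$$V_c=\sup_{T\text{ simple}}\{v(T)-cN(T)\},\qquad N(T)=E\sum_{n\ge1}e^{-\beta t_n}.$$

Let $d=2$ and write $\Delta(t)=\Gamma^1[T^1(t)]-\Gamma^2[T^2(t)]$. For $a<b$, the *band strategy* $(a,b)$ leaves arm 1 as soon as $\Delta\le a$, and leaves arm 2 as soon as $\Delta\ge b$. It is simple, because between consecutive switches one index must fall by at least $b-a$.

2.3. *The link.* Following the terminology of [19], call arms 1 and 2 *friends* if there is a Lévy process $\xi$ with $Ee^{iu\xi(t)}=e^{-t\Psi(u)}$, where

$$1+\Psi(u)=\phi_1(iu)\,\phi_2(-iu). \tag{6}$$

Equivalently, $\xi(e)$ has the law of $I^2-I^1$, where $e$ is an independent exponential time of rate 1. We call $\xi$ the *link* of the two arms. Its Lévy measure is denoted by $\Pi$, and $\overline\Pi(r)=\Pi[r,\infty)$ for $r>0$.

By Proposition 4 below, two arms are friends whenever both satisfy the following condition.

**(M)** On $(-\infty,0)$, the Lévy measure of $X^k$ has a nondecreasing density, possibly zero.

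The drift, the Gaussian part and the upward jumps are not restricted. The condition holds for Brownian motion with drift, and for stable, tempered stable and variance gamma processes.

2.4. *Solution.* Let $R=\sup_{t\le e}\xi(t)-\inf_{t\le e}\xi(t)$. Since $P\{R<r\}>0$ for every $r>0$, there is a unique $L>0$ with

$$E(L-R)^+=2\beta c, \tag{7}$$

and $L\downarrow0$ as $c\downarrow0$. Put

$$\kappa_\uparrow=\int_0^LP\{y+\xi\text{ first leaves }(0,L)\text{ upwards, and does so by time }e\}\,dy,$$

and define $\kappa_\downarrow$ in the same way for downward exits. Set

$$a=-\beta c-\kappa_\uparrow,\qquad b=\beta c+\kappa_\downarrow. \tag{8}$$

The starting points $y$ from which there is no exit by time $e$ form an interval of length $(L-R)^+$. Hence $\kappa_\uparrow+\kappa_\downarrow=L-2\beta c$ and $b-a=L$. For the same reason, the function

$$q(y)=P\{y+\xi(t)\in(a,b)\text{ for all }t\le e\}$$

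has integral $2\beta c$.

THEOREM 1. *Let $d=2$ and let the arms be friends. Then the band strategy given by* (7) *and* (8) *is optimal, for all initial rewards and either initial arm. Furthermore,*

$$\beta(V-V_c)=E\,\ell(D), \tag{9}$$

*where*

$$\ell(y)=\begin{cases}y^-,& y\ge a,\\[2pt] \displaystyle\beta c+\int_a^bq(z)\,\overline\Pi(z-y)\,dz,& y<a.\end{cases} \tag{10}$$

REMARK. The theorem also solves the discrete-time problem with discount factor $\alpha$, for random-walk arms whose steps are integrable and have densities nondecreasing on $(-\infty,0)$. Run the walks with Poisson clocks of rate $\alpha$ and take $\beta=1-\alpha$. Every discrete strategy then keeps its value, and a band strategy switches only at time 0 or at jumps.

2.5. *Small costs.* We now assume, in addition to (M), that

**(P)** $\phi_k(\lambda)\sim C_k\lambda^{\theta_k}$ as $\lambda\to\infty$, with $C_k>0$ and $0<\theta_k\le1$.

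A strictly stable arm of index $\alpha\in(1,2]$ satisfies (P) with $\theta_k=\alpha P\{X^k(1)<0\}$ ([4], Chapter VIII). We write $x!$ for Euler's gamma function at $1+x$.

THEOREM 2. *Let $d=2$ and let both arms satisfy* (M) *and* (P). *Put $\theta=\theta_1+\theta_2$ and $C=C_1C_2$. As $c\downarrow0$,*

$$L^{1+\theta}\sim2\beta cC\,\frac{\theta!\,(\theta+1)!}{\theta_1!\,\theta_2!},\qquad a\sim-\frac{\theta_2}{\theta}L,\qquad b\sim\frac{\theta_1}{\theta}L. \tag{11}$$

*Suppose that $\theta>1$ or $\gamma_1\ne\gamma_2$. Then $D$ has a density $p$ that is continuous and positive at* 0, *and*

$$V-V_c\sim\begin{cases}\dfrac{\theta_1\theta_2\,p(0)}{2\beta\,\theta^2(\theta-1)}\,L^2,&\theta>1,\\[10pt] \dfrac{C\,p(0)\sin\pi\theta_1}{\pi}\;c\log\dfrac1c,&\theta=1,\\[10pt] c\,E\big[1+2\overline\Pi(-D);\,D<0\big],&\theta<1.\end{cases} \tag{12}$$

*In the last case the expectation is finite and positive.*

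For more than two arms we do not identify an optimal strategy, but we determine the order of the loss.

THEOREM 3. *Let $d\ge2$ arms satisfy* (M) *and* (P), *and have distinct initial indices. Let $\theta$ be the sum of the two largest among $\theta_1,\dots,\theta_d$. For small $c$, the loss $V-V_c$ lies between two positive multiples of*

$$r(c)=\begin{cases}c^{2/(1+\theta)},&\theta>1,\\ c\log(1/c),&\theta=1,\\ c,&\theta<1.\end{cases}$$

For symmetric $\alpha$-stable arms, the loss is thus of order $c^{2/(1+\alpha)}$. For $\alpha$-stable arms without upward jumps, $\theta=2\alpha-2$ and the transition occurs at $\alpha=3/2$.

The optimal band is much wider than a single-arm calculation suggests. Charging the cost of entry to an idle arm $k$, as in [1], lowers its index by the solution $\delta$ of $E(\delta-I^k)^+=\beta c$. This $\delta$ is of order $c^{1/(1+\theta_k)}$, hence negligible compared with $L$.

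**3. Properties of the link.** We begin with existence. The result is due to Vigon [19]; we include a proof in our normalization.

PROPOSITION 4. *Under* (M), *the measure $\Pi_k$ has a nonincreasing density $\pi_k$. Two arms that satisfy* (M) *are friends.*

PROOF. Let $\Psi_k$ be the characteristic exponent of $X^k$, and $m_k$ the density in (M). By (1),

$$\phi_k(iu)=(1+\Psi_k(u)/\beta)\,Ee^{iuS^k}.$$

Let $f(x)=\int e^{iux}\hat f(u)\,du$ be smooth, with compact support in $(-\infty,0)$. Integrating the last identity against $\hat f$ gives

$$\int f(-y)\,\Pi_k(dy)=\beta^{-1}E\int_{-\infty}^0 f(S^k+y)\,m_k(y)\,dy .$$

Hence $\pi_k(y)=\beta^{-1}E\,m_k(-y-S^k)$, which is nonincreasing.

Put $\psi_k=\phi_k-1$. Then (6) reads

$$\Psi(u)=\psi_1(iu)+\psi_2(-iu)+\psi_1(iu)\psi_2(-iu),$$

and it suffices to show that the product is a characteristic exponent. If the drifts $\rho_k$ vanish and the $\pi_k$ are integrable, the product equals $\int(1-e^{iuy})J(y)\,dy$, where for $y>0$

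$$J(y)=\int_0^\infty[\pi_2(y)-\pi_2(y+z)]\,\pi_1(z)\,dz\ge0,$$

and $J(-y)$ is obtained by interchanging the arms. In general, replace $\rho_k$ by 0 and $\pi_k$ by $\pi_k\wedge n+2\rho_kn^2\,1_{(0,1/n)}$. Then let $n\to\infty$ and apply Lévy's continuity theorem. □

The next construction is the main step toward Theorem 1. We sweep Lebesgue measure out of the band, using the process $-\xi$. Let $\tau_y=\inf\{t\ge0:y-\xi(t)\notin(a,b)\}$ and

$$\nu(\cdot)=\int_{\mathbb R}P\{y-\xi(\tau_y)\in\cdot\,,\ \tau_y\le e\}\,dy .$$

Thus $\nu$ is the sum of three measures: Lebesgue measure outside $(a,b)$, a measure $\nu_-$ on $(-\infty,a]$ of mass $\kappa_\uparrow$, and a measure $\nu_+$ on $[b,\infty)$ of mass $\kappa_\downarrow$. Define the nonincreasing function

$$\mu(y)=\begin{cases}\nu(y,a],&y<a,\\ 0,&a\le y\le b,\\ -\nu[b,y),&y>b.\end{cases}$$

By (8), its positive and negative parts satisfy $\mu^+(y)\le y^-$ and $\mu^-(y)\le y^+$.

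PROPOSITION 5. *Let $w(x)=E[x+\xi(e)+\mu(x+\xi(e))]$. Then*

$$w(x)=-\beta c+\int_{-\infty}^xq(y)\,dy. \tag{13}$$

*In particular $|w|\le\beta c$, with $w=-\beta c$ on $(-\infty,a]$ and $w=\beta c$ on $[b,\infty)$. Moreover,*

$$\ell(y)=y^--\mu^+(y),\qquad 0\le\ell\le L. \tag{14}$$

PROOF. Let $f$ be smooth with compact support. In the identity $\int f=\int Ef(y-\xi(e))\,dy$, split the expectation according to whether $\tau_y\le e$. By the strong Markov property and the lack of memory of $e$, the part with $\tau_y\le e$ equals $\int Ef(y-\xi(e))\,\nu(dy)$. After the substitution $x=y-\xi(e)$, the other part is

$$\int f(x)\,P\{x+\xi(e)-\xi(t)\in(a,b)\text{ for all }t\le e\}\,dx .$$

By time reversal this equals $\int fq$. (Passing to left limits affects, for each path, at most two values of $x$.) We obtain the following case of Hunt's switching identity:

$$\int Ef(y-\xi(e))\,\nu(dy)=\int f(1-q).$$

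Since $\mu'=-\nu$, it says that $w'=q$ in the sense of distributions. So $w$ agrees almost everywhere with a primitive of $q$. It agrees everywhere, because $w(x)-x$ is monotone. The function $y+\mu(y)$ is bounded and tends to $a+\kappa_\uparrow=-\beta c$ as $y\to-\infty$. This proves (13).

For $y\ge a$, the identity in (14) is immediate. For $y<a$,

$$y^--\mu^+(y)=-a-\nu_-(y,a]=\beta c+\nu_-(-\infty,y].$$

An exit from $(a,b)$ into $(-\infty,y]$ must occur by a jump. The time reversal above shows that $q(z)\,dz$ is the occupation measure of $-\xi$, started from Lebesgue measure and killed at time $e$ or on exit. The compensation formula now gives $\nu_-(-\infty,y]=\int_a^bq(z)\overline\Pi(z-y)\,dz$, in agreement with (10). In both cases $0\le\ell\le-a\le L$. □

The last lemma of this section is needed only for the asymptotics.

LEMMA 6. *Assume* (M) *and* (P). *Then*

$$\varepsilon^{\theta_k}\phi_k(iu/\varepsilon)\to C_k(iu)^{\theta_k}\qquad\text{as }\varepsilon\downarrow0. \tag{15}$$

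*Each $I^k$ has a density that is continuous on $(0,\infty)$ and positive on a dense open subset of it. The variable $\xi(e)$ has a density that is continuous and positive off* 0. *If $\theta_1+\theta_2>1$, that density is bounded, continuous and positive everywhere.*

PROOF. The Laplace transforms $\exp[-\varepsilon^{\theta_k}\psi_k(\lambda/\varepsilon)]$ converge to $\exp(-C_k\lambda^{\theta_k})$. Hence the corresponding infinitely divisible laws converge, and so do their characteristic exponents. This is (15).

For every nonincreasing $\pi\ge0$ with $\int y\pi(y)\,dy<\infty$,

$$\Big|\int_0^\infty ye^{-iuy}\pi(y)\,dy\Big|\le4\int_0^\infty\big(y\wedge|u|^{-1}\big)\pi(y)\,dy .$$

Indeed, for $\pi=1_{(0,s)}$ the left side is at most $\min(s^2/2,\,2s/|u|)$, and a general $\pi$ is a mixture of such indicators. It follows that $|\phi_k'(iu)|\le8\phi_k(|u|)/|u|$.

Together with (15), this shows that the characteristic functions of $I^k$ and $\xi(e)$ vanish at infinity and have integrable derivatives. So neither law has an atom, and each law multiplied by $y$ has a continuous density. If $\theta_1+\theta_2>1$, the characteristic function of $\xi(e)$ is itself integrable.

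The law of $I^k$ is a potential measure of a subordinator, so its support is closed under addition. The support contains arbitrarily small positive points, hence equals $[0,\infty)$. The density $u_k$ of $I^k$ is therefore positive on a dense open set, and $\int u_1(z)u_2(y+z)\,dz>0$ for every $y$. This integral is a lower semicontinuous version of the density of $\xi(e)$. It is thus a lower bound for the continuous version. □

**4. Proof of Theorem 1.** We first give an upper bound for $V_c$. It is stated for $d$ arms because it will also serve for Theorem 3.

PROPOSITION 7. *Let $F_1,F_2$ be Borel functions on $\mathbb R^d$ of at most linear growth, and put*

$$G_i(\gamma)=\beta^{-1}EF_i(\gamma_1-I^1,\dots,\gamma_d-I^d).$$

*Assume that $|G_1-G_2|\le c$ everywhere. Assume also that for $i=1,2$, for every arm $k\neq3-i$ and for all values of $\gamma_j$, $j\ne k$, the function*

$$g(y)=EF_i(\gamma_1-I^1,\dots,y,\dots,\gamma_d-I^d)-y, \tag{16}$$

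*with $y$ in place $k$, is nonnegative and nonincreasing. Then $V_c\le G_1(\gamma)$.*

PROOF. Fix a simple strategy $T$ and put $t_0=0$. Call $[t_n,t_{n+1})$ a *stint*. Give it the label $i\in\{1,2\}$ if arm $i$ is the more recently engaged of arms 1 and 2. During a stint with label $i$, arm $3-i$ is not pulled.

Let $\tilde{\mathscr F}^k$ be the right-continuous version of $\mathscr F^k(\cdot)\vee\bigvee_{j\ne k}\mathscr F^j(\infty)$. The process $X^k$ is a Lévy process in this filtration. By (3), the path of $T$, for as long as $T^k\le s$, is $\tilde{\mathscr F}^k(s)$-measurable. Hence $\sigma=T^k(t_n)$ and $\sigma'=T^k(t_{n+1})$ are $\tilde{\mathscr F}^k$ stopping times. Also $t_n$, $T(t_n)$, the label and the arm of the stint are $\tilde{\mathscr F}^k(\sigma)$-measurable.

Work on the event that $t_n<\infty$ and that the stint has arm $k$ and label $i$. Freeze the indices of the other arms at their current values, and regard $G_i$ as a function $G$ of the $k$th index. Then $\beta G(y)=y-EI^k+Eg(y-I^k)$. By (1), $\Gamma^k-EI^k=Z^k+EX^k(e_k)$. The strong Markov property therefore gives, for $\tau=\sigma$ and $\tau=\sigma'$,

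$$e^{-\beta\tau}G(\Gamma^k(\tau))=E_\tau\int_\tau^\infty e^{-\beta u}\Big[Z^k(u)+g\Big(\inf_{\tau\le s\le u}\Gamma^k(s)\Big)\Big]du .$$

Here $E_\tau$ is conditional expectation given $\tilde{\mathscr F}^k(\tau)$, and both sides are 0 on $\{\tau=\infty\}$. Since $g$ is nonnegative and nonincreasing,

$$g\Big(\inf_{[\sigma,u]}\Gamma^k\Big)\ge1_{\{u\ge\sigma'\}}\;g\Big(\inf_{[\sigma',u]}\Gamma^k\Big).$$

Consequently,

$$e^{-\beta\sigma}G(\Gamma^k(\sigma))\ge E_\sigma\Big[\int_\sigma^{\sigma'}e^{-\beta u}Z^k(u)\,du+e^{-\beta\sigma'}G(\Gamma^k(\sigma'))\Big]. \tag{17}$$

For later use, note that equality holds if $g$ vanishes on some $[y_*,\infty)$ and $\sigma'=\inf\{s\ge\sigma:\Gamma^k(s)\le y_*\}$.

Multiply (17) by $e^{-\beta(t_n-\sigma)}$, take expectations and sum over the first $n$ stints. A change of label raises the current $G_i$ by at most $c$, and it occurs only at a switch. Hence

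$$G_1(\gamma)\ge E\Big[\int_0^{t_n}e^{-\beta t}\sum_kZ^k[T^k(t)]\,dT^k(t)-c\sum_{m=1}^ne^{-\beta t_m}+e^{-\beta t_n}G_{i_n}\Big], \tag{18}$$

where $i_n$ is the label at $t_n$ and $G_{i_n}$ is evaluated at the current indices. In absolute value, the last term is at most a constant times

$$\int_{t_n}^\infty e^{-\beta u}\Big(1+\sum_k\sup_{s\le u}|Z^k(s)|\Big)du,$$

which tends to 0 in $L^1$. Letting $n\to\infty$ yields $G_1(\gamma)\ge v(T)-cN(T)$. □

To prove Theorem 1, take

$$F_1(y)=y_1+\mu^+(y_1-y_2),\qquad F_2(y)=y_2+\mu^-(y_1-y_2). \tag{19}$$

Since $I^2-I^1$ has the law of $\xi(e)$, we have $\beta(G_1-G_2)(\gamma)=w(\gamma_1-\gamma_2)$. Thus $|G_1-G_2|\le c$, by Proposition 5. For arms 1 and 2, the functions (16) are respectively

$$E\mu^+(y-\gamma_2+I^2)\qquad\text{and}\qquad E\mu^-(\gamma_1-I^1-y).$$

Both are nonnegative and nonincreasing, so $V_c\le G_1(\gamma)$.

Because $I^1,I^2\ge0$, the first function vanishes for $y\ge\gamma_2+a$ and the second for $y\ge\gamma_1-b$. The band strategy therefore gives equality in (17). It leaves arm 1 when $\Delta\le a$, where $G_2-G_1=c$, and leaves arm 2 when $\Delta\ge b$, where $G_1-G_2=c$. So it gives equality in (18), and is optimal. The same argument applies when arm 2 is engaged initially.

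Finally, $\beta V_c=E[Y^1+\mu^+(D)]$, while (5) says that $\beta V=E[Y^1+D^-]$. Formula (9) follows from (14). □

## 5. Proofs of Theorems 2 and 3.

5.1. *The band.* By (6) and (15), the processes $\xi_L(t)=L^{-1}\xi(L^\theta t/C)$ converge in law, as $L\downarrow0$, to the strictly stable process $\zeta$ with exponent $(iu)^{\theta_1}(-iu)^{\theta_2}$. The convergence holds in Skorokhod space, and the Lévy measures converge away from 0 ([11], Theorems 15.14 and 15.17).

We use three known facts about $\zeta$; see [18, 17].

1. Its Lévy density on $(0,\infty)$ is $\theta!\,\pi^{-1}\sin(\pi\theta_2)\,y^{-1-\theta}$.
2. From $s\in(0,1)$, it leaves $(0,1)$ upwards with probability equal to the Beta$(\theta_1,\theta_2)$ distribution function at $s$.
3. From $s\in(0,1)$, its mean exit time is $s^{\theta_1}(1-s)^{\theta_2}/\theta!$.

The first fact gives

$$\lim_{r\downarrow0}r^\theta\,\overline\Pi(r)=B:=\frac{C\,\theta!\sin\pi\theta_2}{\pi\theta}. \tag{20}$$

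Let $\tau_L(s)$ be the exit time of $s+\xi_L$ from $(0,1)$. At any given path, the exit time and the exit side are continuous functionals for all but countably many $s$. They therefore converge jointly in law for almost every $s$.

Choose $t_*$ with $P\{|\zeta(t_*)|>1\}>1/2$. For small $L$, the Markov property gives $P\{\tau_L(s)>nt_*\}\le2^{-n}$, uniformly in $s$. Since $q(a+Ls)=E[1-\exp(-L^\theta\tau_L(s)/C)]$, it follows that

$$CL^{-\theta}q(a+Ls)\to\frac{s^{\theta_1}(1-s)^{\theta_2}}{\theta!} \tag{21}$$

boundedly, for almost every $s$. Integrating (21) and using $\int q=2\beta c$ gives the first relation in (11). By the second fact, $\kappa_\uparrow/L\to\theta_2/\theta$ and $\kappa_\downarrow/L\to\theta_1/\theta$. As $c=o(L)$, the rest of (11) follows from (8).

5.2. *The loss.* The variable $D$ has the law of $\gamma_1-\gamma_2+\xi(e)$, so the assertions about $p$ follow from Lemma 6. By (10),

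$$1+2\overline\Pi(|y|+L)\le\frac{\ell(y)}{\beta c}\le1+2\overline\Pi(|y|-L),\qquad y\le-2L. \tag{22}$$

By (14), the event $\{D>-2L\}$ contributes $O(L^2)$ to $E\ell(D)$.

Let $\theta<1$. Then $L^2=o(c)$. Both bounds in (22) tend to $1+2\overline\Pi(|y|)$ for almost every $y<0$. They are dominated by $1+2\overline\Pi(|y|/2)$, which by (20) is integrable with respect to $p(y)\,dy$. Dominated convergence gives (12).

Let $\theta=1$. Then $L^2=O(c)$, and for fixed $\varepsilon>0$ the event $\{D<-\varepsilon\}$ also contributes $O(c)$. By (20) and (22), the remaining contribution is

$$2\beta c\,[Bp(0)+\epsilon]\log(1/L)+O(c),$$

where the error $\epsilon$ can be made arbitrarily small by the choice of $\varepsilon$. Now (12) follows from $\log(1/L)\sim\frac12\log(1/c)$ and $\sin\pi\theta_2=\sin\pi\theta_1$.

Let $\theta>1$. Then $c=o(L^2)$, so we may discard the term $\beta c$ in (10) and the event $\{D<-1\}$. The interval $[a,0]$ contributes $p(0)a^2/2+o(L^2)$. For $y=a-Lr$ with $r>0$, relations (20) and (21) give

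$$\frac{\ell(y)-\beta c}{L}=\int_0^1q(a+Ls)\,\overline\Pi(L(s+r))\,ds\;\to\;\frac{\sin\pi\theta_2}{\pi\theta}\int_0^1\frac{s^{\theta_1}(1-s)^{\theta_2}}{(s+r)^{\theta}}\,ds .$$

For $y\ge-1$, the left side is at most a constant times $\min(1,r^{-\theta})$. Since $p$ is bounded and continuous, we may integrate over $r$ and pass to the limit:

$$\begin{aligned}\frac{E\ell(D)}{p(0)L^2}&\to\frac{\theta_2^2}{2\theta^2}+\frac{\sin\pi\theta_2}{\pi\theta(\theta-1)}\int_0^1s^{1-\theta_2}(1-s)^{\theta_2}\,ds\\ &=\frac{\theta_2^2}{2\theta^2}+\frac{\theta_2(1-\theta_2)}{2\theta(\theta-1)}=\frac{\theta_1\theta_2}{2\theta^2(\theta-1)} .\end{aligned}$$

This proves Theorem 2. □

5.3. *Many arms: the upper bound.* Let $L_{ij}$ be the width (7) for the pair of arms $i,j$, and let $\delta=\max_{i\ne j}L_{ij}$. By (11), $\delta^2=O(r(c))$. Let $T$ stay with the current arm until its index is at least $\delta$ below the largest other index, and then move to an arm of largest index.

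Every stint begins and ends at a time $\tau$, on the clock of the arm pulled, at which $\Gamma^k=\underline\Gamma^k$. At such a time,

$$E_\tau\int_\tau^\infty e^{-\beta u}Z^k(u)\,du=\frac{e^{-\beta\tau}}{\beta}\big(\Gamma^k(\tau)-EI^k\big)=E_\tau\int_\tau^\infty e^{-\beta u}\underline\Gamma^k(u)\,du,$$

which is identity (32) of [13]. So $v(T)$ is given by (4). By construction, $Y^K\ge\max_kY^k-\delta$. Lemma 6 now yields

$$\beta(V-v(T))\le\delta\sum_{i<j}P\{|Y^i-Y^j|\le\delta\}=O(\delta^2).$$

It remains to count the switches from $i$ to $j$. At each of them $\underline\Gamma^i\le\underline\Gamma^j-L_{ij}$. Between two of them arm $i$ is selected again, and then $\underline\Gamma^j\le\underline\Gamma^i$.

Compare $T$ with the band strategy $(-L_{ij},0)$ for arms $i,j$ alone, started on arm $i$. That strategy meets the same alternating conditions, each at the first opportunity. The envelopes are nonincreasing, so by induction it meets each condition after spending no more time than $T$ on either arm. Its $n$th switch from $i$ to $j$ therefore occurs no later than that of $T$.

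Let $(a,b)$ be the optimal band for this pair, and $\ell$ the corresponding function (10). The band $(-L_{ij},0)$ switches exactly as $(a,b)$ does when $\gamma_i$ is raised by $b$. For an optimal strategy, $cN$ is at most the loss (9). Hence the switches of $T$ from $i$ to $j$ cost at most $\beta^{-1}E\ell(Y^i-Y^j+b)$.

As $b\to0$, the density of $Y^i-Y^j+b$ stays bounded near 0. By (14), (20) and (22), the cost is therefore

$$O\Big(L_{ij}^2+c+c\int_{L_{ij}}^1y^{-\theta_i-\theta_j}\,dy\Big)=O(r(c)).$$

Summing over the pairs gives $V-V_c=O(r(c))$.

5.4. *Many arms: the lower bound.* First let $\theta\ge1$. Changing the initial arm changes $V_c$ by at most $c=o(r(c))$, so we may assume that $\theta=\theta_1+\theta_2$. Let $\mu$, $w$, $\ell$ and $L$ refer to arms 1 and 2. Write the two functions (19) as $A+\eta$ and $A-\eta$, so that

$$2A=y_1+y_2+|\mu(y_1-y_2)|,\qquad 2\eta=y_1-y_2+\mu(y_1-y_2).$$

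With $y_0=\max_{k>2}y_k$ (and $y_0=-\infty$ if $d=2$), now take

$$F_1=\max(A,\,y_0+\beta c/2)+\eta,\qquad F_2=\max(A,\,y_0+\beta c/2)-\eta .$$

We check the hypotheses of Proposition 7. As before, $\beta(G_1-G_2)=w$. Next,

$$F_1-y_1=\max\Big(\mu^+(y_1-y_2),\ y_0+\frac{\beta c-y_1-y_2+\mu(y_1-y_2)}2\Big)$$

is nonnegative and nonincreasing in $y_1$. The same holds for $F_2-y_2$ as a function of $y_2$. For $k>2$, the function $F_i-y_k$ is nonincreasing in $y_k$ and is at least $\beta c/2\pm\eta$. After averaging over the other arms it is at least $(\beta c-|w|)/2\ge0$.

Put $Y^0=\max_{k>2}Y^k$. Proposition 7 gives $\beta V_c\le E\max(A(Y),Y^0)+\beta c$. By (14) and the inequality $\mu^-(y)\le y^+$, we have $A(Y)\le Y^1\vee Y^2-\ell(D)/2$. Since $\ell\le L$, comparison with (5) yields

$$\beta(V-V_c)\ge\tfrac12E\big[\ell(D);\ Y^2>Y^0+L\big]-\beta c .$$

By Lemma 6, there is an interval, of length $2\varepsilon$ say, on which the densities of $Y^1$ and $Y^2$ are both bounded away from 0. With positive probability, $Y^0$ lies more than one unit below this interval. The last expectation is thus at least a positive constant times $\int_{-\varepsilon}^0\ell(y)\,dy$.

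If $\theta>1$, this integral is at least $a^2/2$. If $\theta=1$, it is at least a positive multiple of $c\log(1/c)$, by (20) and (22). This is the required bound in both cases.

Finally let $\theta<1$. Put $W(t)=2\sum_k\int_t^\infty e^{-\beta u}\sup_{s\le u}|Z^k(s)|\,du$. A strategy that first switches at time $t$ gains at most $W(t)-ce^{-\beta t}$ over never switching. As $c\to\infty$, the variable $\sup_t(W(t)-ce^{-\beta t})^+$ tends to 0, and it is dominated by $W(0)$. Hence $V_c\to\beta^{-1}EY^1$, which is less than $V$ by (5) and Lemma 6.

Fix $c_0$ with $V_{c_0}<V$. For $c\le c_0$ and every simple $T$,

$$V-v(T)+cN(T)\ge\frac c{c_0}\big[V-v(T)+c_0N(T)\big]\ge\frac c{c_0}(V-V_{c_0}).$$

This completes the proof of Theorem 3. □

## 6. Two examples.

6.1. *The deteriorating bandit is no longer equivalent.* For two standard Brownian arms, $\theta=2$ and the loss is of order $c^{2/3}$. The bandit with rewards $\underline\Gamma^1,\underline\Gamma^2$ has the same value $V$ without costs, but its loss is of smaller order.

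PROPOSITION 8. *For two standard Brownian arms, a switching cost $c$ reduces the value of the deteriorating bandit $(\underline\Gamma^k,\mathscr F^k)$ by $O(c^{3/4})$.*

PROOF. Fix $h\in(0,1]$. At each multiple of $h$, switch if the idle arm has the strictly higher envelope. Let $H_n^k$ be the decrease of $\underline\Gamma^k$ over $[nh,(n+1)h]$. It has the law of $\sqrt h\,(|U|-\sqrt n\,|U'|)^+$, with $U,U'$ independent standard normal variables. Hence

$$P\{H^k_n>0\}=O\big((n+1)^{-1/2}\big),\qquad E(H_n^k)^2=O\big(h(n+1)^{-1/2}\big).$$

After time 0, a switch can only follow a period in which the active envelope has decreased. Thus $N(T)\le1+\sum_{k,n}e^{-\beta nh}P\{H^k_n>0\}=O(h^{-1/2})$.

Suppose that $K=k$ and $e_k\in[nh,(n+1)h)$. Arm $k$ was leading at the start of that period, so the other arm $j$ has $Y^j\le Y^k+H_n^k$. The variable $Y^j$ is independent of arm $k$ and of $e_k$, and it has a bounded density. By (4) and (5),

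$$V-v(T)=O\Big(\sum_{k,n}he^{-\beta nh}E(H_n^k)^2\Big)=O(h^{3/2}).$$

Now take $h=c^{1/2}$. □

6.2. *Bands need not be optimal without friendship.* The optimality of a band is not a consequence of translation invariance alone.

PROPOSITION 9. *Let $\beta=1$ and $200c=9/64$. Let $X^1(t)=-100t$, and let $-X^2$ be a Poisson process of rate* 1. *Then no band strategy is optimal for all initial rewards and both initial arms.*

PROOF. Here $\Gamma^k=Z^k$. With arm $k$ engaged initially, the optimal value has the form $z_2+f_k(x)$, where $x=z_1-z_2$ and $f_k$ is Lipschitz. Clearly $|f_1-f_2|\le c$.

Suppose that the band $(a,b)$ is always optimal. Then $f_1-f_2$ equals $-c$ on $(-\infty,a]$ and $c$ on $[b,\infty)$. Dynamic programming gives, almost everywhere,

$$f_1+100f_1'\ge x,\ \text{ with equality for }x>a;\qquad 2f_2(x)-f_2(x+1)=-1\ \text{ for }x<b .$$

Put $f(x)=(f_1-f_2)(x+c)-c$ and $g=f+100f'$, and rename $a-c$ and $b-c$ as $a$ and $b$. Then $-2c\le f\le0$, with $f=g=-2c$ to the left of $a$ and $f=g=0$ to the right of $b$. Combining the two relations above, we get

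$$2g(x)-g(x+1)=x\ \text{ on }(a,b),\qquad 2g(x)-g(x+1)\ge x\ \text{ on }(a-1,a). \tag{23}$$

Also, for $x<y$,

$$\int_x^yg\le100\,[f(y)-f(x)]\le\int_x^y(g+2c). \tag{24}$$

Suppose that $a\ge b-1$. Then $g(x)=x/2$ on $(a,b)$. Letting $x\uparrow b-1$ in the inequality of (23) gives $b\le2/3$. Now (24) on $[a,b]$ gives $9/64\le1/9+2c$, which is false.

Suppose that $a<b-1$. Then $g(x)=x/2$ on $(b-1,b)$, and the first inequality in (24) forces $b\le3/4$. With $y=b\wedge0$,

$$\int_{b-1}^y(g+2c)\le-\tfrac1{64}+2c<-0.014 .$$

On $(a,b-1)$, relation (23) gives $g(x)=(3x+1)/4$ for $x>b-2$, and $g(x)<-1/2$ for $x<b-2$. Since $b-1\le-1/4$, it follows that $\int_a^{b-1}(g+2c)<0.003$. By (24), $f(y)<f(a)=-2c$, again a contradiction. □

## REFERENCES

[1] ASAWA, M. and TENEKETZIS, D. (1996). Multi-armed bandits with switching penalties. *IEEE Trans. Automat. Control* **41** 328–348.

[2] BANK, P. and KÜCHLER, C. (2007). On Gittins' index theorem in continuous time. *Stochastic Process. Appl.* **117** 1357–1371.

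[3] BANKS, J. S. and SUNDARAM, R. K. (1994). Switching costs and the Gittins index. *Econometrica* **62** 687–694.

[4] BERTOIN, J. (1996). *Lévy Processes.* Cambridge Univ. Press.

[5] CHRISTENSEN, S., SALMINEN, P. and TA, B. Q. (2013). Optimal stopping of strong Markov processes. *Stochastic Process. Appl.* **123** 1138–1159.

[6] DEKEL, O., DING, J., KOREN, T. and PERES, Y. (2013). Bandits with switching costs: $T^{2/3}$ regret. arXiv:1310.2997.

[7] DIXIT, A. (1991). Analytical approximations in models of hysteresis. *Rev. Econom. Stud.* **58** 141–151.

[8] DUSONCHET, F. and HONGLER, M.-O. (2003). Optimal hysteresis for a class of deterministic deteriorating two-armed bandit problem with switching costs. *Automatica* **39** 1947–1955.

[9] EL KAROUI, N. and KARATZAS, I. (1994). Dynamic allocation problems in continuous time. *Ann. Appl. Probab.* **4** 255–286.

[10] HAWKES, J. (1977). Intersections of Markov random sets. *Z. Wahrsch. Verw. Gebiete* **37** 243–251.

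[11] KALLENBERG, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

[12] KASPI, H. and MANDELBAUM, A. (1995). Lévy bandits: multi-armed bandits driven by Lévy processes. *Ann. Appl. Probab.* **5** 541–565.

[13] KASPI, H. and MANDELBAUM, A. (1998). Multi-armed bandits in discrete and continuous time. *Ann. Appl. Probab.* **8** 1270–1290.

[14] KEMPERMAN, J. H. B. (1974). The oscillating random walk. *Stochastic Process. Appl.* **2** 1–29.

[15] NIÑO-MORA, J. (2008). A faster index algorithm and a computational study for bandits with switching costs. *INFORMS J. Comput.* **20** 255–269.

[16] PÉREZ, J.-L. and YAMAZAKI, K. (2023). Lévy bandits under Poissonian decision times. arXiv:2301.07798.

[17] PROFETA, C. and SIMON, T. (2016). On the harmonic measure of stable processes. *Séminaire de Probabilités XLVIII. Lecture Notes in Math.* **2168** 325–345. Springer, Cham.

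[18] ROGOZIN, B. A. (1972). The distribution of the first hit for stable and asymptotically stable walks on an interval. *Theory Probab. Appl.* **17** 332–338.

[19] VIGON, V. (2002). Simplifiez vos Lévy en titillant la factorisation de Wiener–Hopf. Thesis, INSA de Rouen.

[20] WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.
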